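# OPTIMAL CONTRACTIONS AND THE LIPSCHITZ COST OF ACCELERATION FOR DETERMINISTIC METHODS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic methods that inspect a $\mu$-strongly monotone, $L$-Lipschitz mapping on an infinite-dimensional Hilbert space at $N$ points. A method may be discontinuous, may leave the span of the observed vectors, and may use all derivatives. We prove that if it fixes the solution, then its worst-case Lipschitz constant with respect to the starting point is at least $(1-\mu^2/L^2)^{N/2}$, and at least $((L-\mu)/(L+\mu))^N$ on gradient mappings. The projection method attains both values. For $L/\mu\ge4$ we also determine, up to universal factors, the number of points needed for a prescribed accuracy $\theta\le1/e$ and a prescribed Lipschitz constant $\ell\ge1$. For general mappings we find the exact asymptotic constant as $L/\mu\to\infty$. It is attained by an extragradient-like scheme that also solves strongly monotone generalized mixed equilibrium problems. As a consequence, every deterministic method with the rate $O(N^{-2})$ for smooth convex minimization in infinite dimension amplifies some small perturbation of its starting point by a factor exponential in $N$.

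*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C25, 90C60.

*Key words and phrases.* Contraction, variational inequality, extragradient method, acceleration, oracle complexity, generalized mixed equilibrium problem.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $P_C$ is the nearest point mapping onto a nonempty closed convex set $C\subset H$. The data of a generalized mixed equilibrium problem are a bifunction $\Theta$, a convex function $\varphi$ and a mapping $A$. The unknown is a point $p\in C$ with

$$\Theta(p,y)+\varphi(y)-\varphi(p)+\langle Ap,y-p\rangle\ge0\qquad(y\in C).\tag{1.1}$$

The choice $\Theta=\varphi=0$ gives a variational inequality. If also $C=H$, we obtain the equation $Ap=0$. If moreover $A=\nabla f$ with $f$ convex, we are minimizing $f$.

Under the usual hypotheses on $\Theta$ and $\varphi$ (see [19, Lemma 2.1]), their resolvent $J_\gamma$ is firmly nonexpansive, and $p$ solves (1.1) exactly when $p=J_\gamma(p-\gamma Ap)$. For a variational inequality, $J_\gamma=P_C$. This suggests the projection method

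$$x_{k+1}=J_\gamma(x_k-\gamma Ax_k),\tag{1.2}$$

whose analysis goes back to Zarantonello [20]. Suppose that $A$ is $\mu$-strongly monotone and $L$-Lipschitz, and put $\kappa=L/\mu$. With $\gamma=\mu/L^2$, or with $\gamma=2/(\mu+L)$ when $A$ is a gradient, each step is a contraction with constant

$$\rho=\sqrt{1-\kappa^{-2}}\quad\text{in general},\qquad\rho=\frac{\kappa-1}{\kappa+1}\quad\text{for gradients}.\tag{1.3}$$

Halving the error thus takes $O(\kappa^2)$ and $O(\kappa)$ steps, respectively. The methods of Korpelevich [9] and Nesterov [13] reduce these numbers to $O(\kappa)$ and $O(\sqrt\kappa)$.

The faster methods lose the contraction property. The extragradient step need not even be nonexpansive [6], which makes it awkward to combine with fixed point iterations. Following Ceng and Yao [5] and Peng and Yao [14], Wang and Gu [19] placed the extragradient-like step

$$y_n=(1-\xi_n)u_n+\xi_nP_C(u_n-\gamma_nAu_n),\qquad t_n=P_C(u_n-\gamma_nAy_n)\tag{1.4}$$

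inside a viscosity iteration. Their proof treats $u_n\mapsto t_n$ as nonexpansive up to an error of order $\gamma_n$. The steps are taken summable, and convergence to a solution is obtained only under an additional condition on the iterates. One would like a replacement for (1.4) that is as fast as Korpelevich's method and as stable as (1.2).

For minimization, Attia and Koren found a similar difficulty.

**Theorem 1.1** ([2, Theorem 1]). *Let $\epsilon,G,L>0$. There is a convex function on $\mathbb R$, with $L$-Lipschitz derivative bounded by $G$, on which the runs of Nesterov's method with step $1/L$ from $0$ and from $\epsilon$ are at distance at least $\min\{G/(3L),c_2e^{c_1N}\epsilon\}$ after $N=30,40,50,\dots$ steps. Here $c_1,c_2>0$ are universal.*

They asked whether some other method with the optimal rate is polynomially stable. For stability under a change of one training example, they later gave a positive answer [3]. For perturbations of the starting point of a prescribed size $\delta$, Zhang, Yang, Karbasi and He [21] obtained stability at an accelerated rate, at a cost that grows with $\log(1/\delta)$.

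These results lead to two questions.

(I) Can any method, given $N$ evaluations of $A$, produce a better contraction than $N$ steps of (1.2)?

(II) How many evaluations are needed when both the accuracy and the Lipschitz constant of the output are prescribed?

We answer them for all deterministic methods in infinite dimension. The answer to (I) is no: the optimal constant is exactly $\rho^N$ in both cases of (1.3) (Corollary 3.4).

For (II), suppose that the unit ball around the solution is to be mapped into the concentric ball of radius $e^{-\alpha}$ by an $e^\beta$-Lipschitz mapping. For $\kappa\ge4$, $\alpha\ge1$ and $\beta\ge0$, the least number of evaluations has order

$$\kappa\alpha+\frac{\kappa^2\alpha^2}{\alpha+\beta}\quad\text{in general},\qquad\sqrt\kappa\,\alpha+\frac{\kappa\alpha^2}{\alpha+\beta}\quad\text{for gradients}.$$

In the general case it is asymptotic to $\kappa^2\alpha^2/(2(\alpha+\beta))$ as $\kappa\to\infty$ with $\alpha,\beta$ fixed (Corollary 3.5). The best nonexpansive method is therefore asymptotically just four times as fast as (1.2). Corollary 3.6 answers the question of [2] negatively for stability with respect to the starting point, when the bound is required for perturbations of all sizes.

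Classical lower bounds [12] follow a single run of a method. A Lipschitz constant involves two runs on the same mapping, and a method may round its queries so that both runs ask the same questions. In fixed dimension, rounding really does beat our bounds (Remark 3.1). Our main tool, Lemma 2.3, shows that it does not help in high dimension. The use of different Jacobians at successive queries is taken from [2].

## 2. Preliminaries

A mapping $A$ is *$\mu$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$. A mapping $J$ is *firmly nonexpansive* if $\langle(x-Jx)-(y-Jy),Jx-Jy\rangle\ge0$ for all $x,y$.

Fix $0<\mu<L$. On any Hilbert space, let $\mathcal M$ be the class of $C^\infty$ mappings $A$ with

$$\langle A'(y)v,v\rangle\ge\mu\|v\|^2,\qquad\|A'(y)\|\le L\qquad\text{for all }y,v.$$

Let $\mathcal G$ consist of those $A\in\mathcal M$ that are gradients, and let $\mathcal C$ denote either class. In $\mathcal G$ a potential is part of the data, and two mappings *agree* on a set only if their potentials do too. In $\mathcal M$, everything said about potentials is to be ignored. Each member of $\mathcal C$ has a unique zero. Define $s_0>0$ by $\cosh s_0=1/\rho$, with $\rho$ from (1.3). Thus

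$$\tanh s_0=1/\kappa\ \text{ for }\mathcal M,\qquad\tanh(s_0/2)=1/\sqrt\kappa\ \text{ for }\mathcal G.$$

An *$N$-point method* is a list of arbitrary functions $\psi_1,\dots,\psi_{N+1}$ with values in $H$. Started at $x$, it queries the points

$$y_k=\psi_k(x,o_1,\dots,o_{k-1}),\qquad k=1,\dots,N,$$

where $o_j$ is the germ of $A$, and of its potential, at $y_j$. Its output is $T_Ax=\psi_{N+1}(x,o_1,\dots,o_N)$. The functions $\psi_k$ may depend on $\mu$ and $L$, and we extend them arbitrarily to all sequences of germs.

The method has *type $(\theta,\ell)$* if, for every $A\in\mathcal C$ with zero $p$ and all $x,x'$ in the closed unit ball around $p$,

$$\|T_Ax-p\|\le\theta,\qquad\|T_Ax-T_Ax'\|\le\ell\|x-x'\|.$$

Lower bounds for this problem apply to (1.1), with free use of $P_C$ and $J_\gamma$, because both are the identity when $C=H$ and $\Theta=\varphi=0$.

In this section and in the proof of Theorem 3.1 we rescale so that $\mu+L=2$. We use the following conventions.

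- A mapping has *margin* $\tau$ if it belongs to the class defined by $\mu+\tau$ and $L-\tau$. It is *strict* if it has a positive margin.
- We regard $\mathbb C$ as a real Hilbert space. A number $\lambda\in\mathbb C$ is *admissible* if multiplication by $\lambda$ is a strict member of $\mathcal C$.
- $Q_{b,c}$ is the strict mapping $y\mapsto y+b$, with potential $\frac12\|y\|^2+\langle b,y\rangle+c$.
- $\chi:\mathbb R\to[0,1]$ is a fixed smooth function, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

**Lemma 2.1.** *For every $\tau>0$ there is $K\ge3$ with the following property. Let $A,B$ have margin $2\tau$ and potentials $f,g$. Suppose that $r>0$, $\|Aq-Bq\|\le r$ and $|f(q)-g(q)|\le r^2$. Then some $D$ with margin $\tau$ agrees with $B$ for $\|y-q\|\le r$ and with $A$ for $\|y-q\|\ge Kr$. Moreover, $\|Dy-Ay\|\le2LKr$ for all $y$.*

*Proof.* Put $t=\|y-q\|$ and $\zeta(y)=\chi(1+\log(t/r)/\log K)$, with $\zeta(q)=1$. Take $D=A+\zeta\cdot(B-A)$ in $\mathcal M$, and $D=\nabla(f+\zeta\cdot(g-f))$ in $\mathcal G$. For $t\ge r$,

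$$\|By-Ay\|\le(1+2L)t,\qquad|g(y)-f(y)|\le(2+L)t^2,$$

while $\|\nabla\zeta\|=O(1/(t\log K))$ and $\|\nabla^2\zeta\|=O(1/(t^2\log K))$. Hence $D'=(1-\zeta)A'+\zeta B'+O(1/\log K)$. The conditions on the derivative are convex, so a large $K$ gives margin $\tau$. Finally, $D-A$ is $2L$-Lipschitz and vanishes for $t\ge Kr$. □

**Lemma 2.2.** *Let $\tilde A$ be strict on a finite-dimensional space $\tilde E$, let $V\subset\tilde E$ be finite, and let $R,\epsilon>0$. For $v\in V$, let $Q_{b(v),c(v)}$ be the mapping of this form that agrees with $\tilde A$ at $v$. Then there are $\delta,R'>0$ with the following property. For any linear isometry $U$ from $\tilde E$ into a Hilbert space, and any vectors $b'(v)$ with $\|b'(v)-Ub(v)\|<\delta$, there is $A\in\mathcal C$ on that space such that*

(i) *$A$ agrees with $Q_{b'(v),c(v)}$ on $\{y:\|y\|<R,\ \|U^*y-v\|<\delta\}$ for each $v\in V$;*

(ii) *$A$ agrees with $Q_{0,0}$ for $\|y\|>R'$;*

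(iii) *$\|AUu-U\tilde Au\|<\epsilon$ for $\|u\|\le R$.*

*Proof.* Apply Lemma 2.1 in small disjoint balls. This gives a strict $A_0$, uniformly within $\epsilon/2$ of $\tilde A$, that agrees with $Q_{b(v),c(v)}$ on a ball of radius $r$ around each $v\in V$.

Let $f_0$ be its potential. The mapping $I+U(A_0-I)U^*$, with potential $\frac12\|y\|^2+f_0(U^*y)-\frac12\|U^*y\|^2$, is an orthogonal sum of a copy of $A_0$ and an identity. So it is strict. Add to it the gradient of

$$\sum_{v\in V}\chi(\|y\|/R)\,\chi(2\|U^*y-v\|/r)\,\langle b'(v)-Ub(v),y\rangle.$$

The first and second derivatives of this function are $O(\delta)$, uniformly in $U$. For small $\delta<r/2$ the result is strict and satisfies (i) and (iii). Its value and potential at $0$ are bounded independently of $U$. Lemma 2.1, with center $0$ and a large radius, now glues it to $Q_{0,0}$ and gives (ii). □

Fix a finite-dimensional Euclidean space $E$ and a point $x\in E$, and consider the following game of $N$ rounds. In round $k$ the first player either passes or names a point $y_k\in E$. If a point is named, the second player replies with a vector $a_k\in E$ and a number $f_k$. At the end the first player names a point $z$.

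The next lemma converts arbitrary methods into a strategy that stays in a linear span. It is in the spirit of the Ramsey-type properties of Hilbert space found by Gromov and Milman [7], but its proof needs only a second moment inequality.

**Lemma 2.3.** *For each $n$, let $T^n$ be an $N$-point method on a Hilbert space $H_n$ of dimension at least $n$. Suppose that all outputs are bounded in norm by a constant independent of $n$. Then the first player has a strategy with the following properties.*

(i) *Every named point, including $z$, is a linear combination of $x$ and the vectors $a_j$ received earlier.*

(ii) *Suppose that the replies are the values of a strict mapping $\hat A$ on $E$ and of its potential. Let $W:E\to\mathbb C$ be real-linear, with $Wx=1$ and $Wa_k=\lambda_kWy_k$ for admissible numbers $\lambda_k$. Let $p\in E$ and $\epsilon>0$. Then there is $\eta>0$ such that, for infinitely many $n$, there are $A\in\mathcal C$ on $H_n$, a linear isometry $U:E\to H_n$ and points $X_\pm$ with*

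$$\|X_\pm-Ux\|<\epsilon,\qquad\|AUp-U\hat Ap\|<\epsilon,\qquad\|U^*T^n_AX_+-z\|<\epsilon,\tag{2.1}$$

$$\|X_+-X_-\|\ge\eta,\qquad\|T^n_AX_+-T^n_AX_-\|\ge(|Wz|-\epsilon)\|X_+-X_-\|.\tag{2.2}$$

*Proof.* **Step 1. The strategy.** Regard $\mathbb R^n$ as a subspace of $H_n$. Let $G:E\to\mathbb R^n$ have independent $N(0,1/n)$ entries in orthonormal bases, and let $\mathbb P_n$ be its law. Then $G^*G\to I$ in probability.

On the set of all pairs $(n,G)$, fix an ultrafilter $\mathcal U$ containing every Borel set $\Sigma$ with $\mathbb P_n(\Sigma)\to1$. Convergence in probability implies convergence along $\mathcal U$. Also, every Borel set $\Sigma\in\mathcal U$ has $\limsup_n\mathbb P_n(\Sigma)>0$, since otherwise its complement would lie in $\mathcal U$.

Let $v\mapsto[v]$ be a Borel mapping of $\mathbb R^n$ into a countable subset, with $\|[v]-v\|\le1/n$. For all $(n,G)$ simultaneously, simulate $T^n$ from the starting point $[Gx]$. Write $Y_k(G)$ for its $k$th query.

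- If $\lim_{\mathcal U}\|Y_k\|=\infty$, the first player passes, and every simulation receives the germ of $Q_{0,0}$ at $Y_k$.
- Otherwise the player names $y_k=\lim_{\mathcal U}G^*Y_k$. Given the reply, let $Q_{b_k,c_k}$ have value $a_k$ and potential $f_k$ at $y_k$, so that $b_k=a_k-y_k$. Every simulation receives the germ of $Q_{[Gb_k],c_k}$ at $Y_k$.

Let $Y_{N+1}$ be the simulated output, and put $z=y_{N+1}=\lim_{\mathcal U}G^*Y_{N+1}$.

For fixed $n$, the point $Y_k$ is a function of $[Gx]$ and the earlier $[Gb_j]$. These take countably many values, so $Y_k$ is measurable. If $v$ is orthogonal to $x$ and the earlier $b_j$, then $Gv$ is independent of $Y_k$. Hence $\langle Gv,Y_k\rangle/(1+\|Y_k\|)\to0$ in probability, and so $\langle v,y_k\rangle=0$. Induction gives (i).

**Step 2. A mapping that contains two copies of the play.** Put $\tilde E=E\oplus\mathbb C$. For small $\eta>0$ define

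$$S=(I-\eta^2W^*W)^{1/2},\qquad\iota_\pm v=(Sv,\pm\eta Wv).$$

The mappings $\iota_\pm$ are isometries, and they tend to the inclusion of $E$ as $\eta\to0$.

For each distinct named point $y_k$, $k\le N$, consider the strict mapping

$$B_k(y,w)=(y+Sb_k,\ \lambda_kw).$$

It satisfies $B_k\iota_\pm y_k=\iota_\pm a_k$. Its potential has the same value at $\iota_+y_k$ and $\iota_-y_k$, and we normalize this value to be $f_k$. The margin of $B_k$ does not depend on $\eta$. As $\eta\to0$, its value and potential at $(y_k,0)$ tend to those of $\hat A\oplus I$.

Choose first a small radius and then a small $\eta$. Lemma 2.1 lets us glue each $B_k$ into $\hat A\oplus I$ on a ball around $(y_k,0)$ containing $\iota_\pm y_k$. We obtain a strict $\tilde A$, uniformly within $\epsilon/2$ of $\hat A\oplus I$, that agrees with $Q_{\iota_\pm b_k,c_k}$ at the point $\iota_\pm y_k$. We also take $\eta$ so small that $2\eta^2W^*W\le I$, and that $\iota_\pm x$ and $\iota_+z$ are within $\epsilon/2$ of $(x,0)$ and $(z,0)$.

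Choose $R$ larger than $\|p\|$ and all the finite limits $\lim_{\mathcal U}\|Y_k\|$. Apply Lemma 2.2 to $\tilde A$, the set $V$ of all $\iota_\pm y_k$ with $k\le N$, and the numbers $R$ and $\epsilon/2$. This gives $\delta$ and $R'$.

**Step 3. Two simulations become true runs.** Let $0<\delta'<\delta/2$. Let $\Sigma$ be the set of pairs $(n,G)$ such that

- $\|Y_k\|>R'$ in every passed round;
- $\|Y_k\|<R$ and $\|G^*Y_k-y_k\|<\delta'$ for all other $k\le N+1$.

Then $\Sigma\in\mathcal U$, so $\limsup_n\mathbb P_n(\Sigma)>0$.

Let $\tilde G:\tilde E\to\mathbb R^n$ have independent $N(0,1/n)$ entries, and put $G_\pm=\tilde G\iota_\pm$. Both have law $\mathbb P_n$. Since $\Delta=\iota_+^*\iota_-=I-2\eta^2W^*W$ is symmetric and $0\le\Delta\le I$, their joint law is that of

$$Z\Delta^{1/2}+Z_\pm(I-\Delta)^{1/2},$$

where $Z,Z_+,Z_-$ are independent copies of $G$. Conditioning on $Z$ and using the Cauchy–Schwarz inequality, we get

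$$\mathbb P(G_+\in\Sigma,\ G_-\in\Sigma)\ge\mathbb P_n(\Sigma)^2.\tag{2.3}$$

Let $\tilde U=\tilde G(\tilde G^*\tilde G)^{-1/2}$. For large $n$ this is almost surely an isometry, and $\|\tilde U-\tilde G\|\to0$ in probability. The restriction of $\tilde G$ to $(\iota_\pm E)^\perp$ is independent of $G_\pm$. Therefore

$$\frac{\|\tilde G^*Y_k(G_\pm)-\iota_\pm G_\pm^*Y_k(G_\pm)\|}{1+\|Y_k(G_\pm)\|}\to0\quad\text{in probability}.$$

Together with (2.3), this shows that for infinitely many $n$ there is a realization with $G_\pm\in\Sigma$ such that, for all named points including $z$,

$$\|\tilde U^*Y_k(G_\pm)-\iota_\pm y_k\|<2\delta',\tag{2.4}$$

and such that $\|[\tilde Gv]-\tilde Uv\|<\delta'$ for each of the vectors $v=\iota_\pm x$, $\iota_\pm b_k$.

Take the mapping $A$ of Lemma 2.2 for $\tilde U$ and $b'(v)=[\tilde Gb(v)]$. Since $b'(\iota_\pm y_k)=[G_\pm b_k]$, its germ at each $Y_k(G_\pm)$ is exactly the simulated one. Both simulations are thus true runs on $A$, with starting points $X_\pm=[G_\pm x]$.

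The distance $\|X_+-X_-\|$ differs from $2\eta$ by at most $2\delta'$. By (2.4), the outputs are at distance at least $2\eta|Wz|-4\delta'$. For small $\delta'$, (2.1) and (2.2) follow, with $U$ the restriction of $\tilde U$ to $E$. □

Finally, put $\lambda_\pm=\mu\pm i\sqrt{L^2-\mu^2}$ for $\mathcal M$, and $\lambda_-=\mu$, $\lambda_+=L$ for $\mathcal G$. Let $\Lambda$ be the segment joining these two numbers.

**Lemma 2.4.** *For $s>s_0$ there is a finitely supported probability measure $\omega$ on $\Lambda$ with the following property. Let $\Pi$ be a polynomial in at most $N$ complex variables, affine in each of them. Suppose that $|\Pi|\le\ell$ whenever all variables lie in $\{\lambda_-,\lambda_+\}$. Then $\pi(\lambda)=\Pi(\lambda,\dots,\lambda)$ satisfies*

$$|\pi(0)|\le\|\pi\|_{L^2(\omega)}^{\,1-s_0/s}\,(\ell\cosh^Ns)^{s_0/s}.$$

*Proof.* Put $\lambda(w)=c_+\lambda_++c_-\lambda_-$, where $c_\pm=(1\pm\cosh w)/2$. We have $c_++c_-=1$ and $|c_+|+|c_-|=\cosh(\operatorname{Re}w)$. Expanding $\Pi$ in each variable gives

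$$|\pi(\lambda(w))|\le\ell\cosh^N(\operatorname{Re}w).$$

The imaginary axis is mapped onto $\Lambda$. Moreover $\lambda(w_0)=0$, where $w_0=s_0+i\arccos0$ for $\mathcal M$ and $w_0=s_0+i\arccos(-1)$ for $\mathcal G$.

On the strip $0\le\operatorname{Re}w\le s$, the function $\log|\pi(\lambda(w))|$ is subharmonic and bounded above. Its value at $w_0$ is at most its boundary integral against harmonic measure [15, Chapter 4]. This measure gives mass $1-s_0/s$ to the imaginary axis. Let $\omega$ be the normalized image of that part under $w\mapsto\lambda(w)$. Jensen's inequality gives the estimate.

By Carathéodory's theorem, $\omega$ can be replaced by a finitely supported probability measure on $\Lambda$ with the same moments up to order $2N$. This leaves $\|\pi\|_{L^2(\omega)}$ unchanged. □

## 3. Optimality theorems

**Theorem 3.1.** *Let $\mathcal C$ be $\mathcal M$ or $\mathcal G$, let $N\ge1$, and let $\theta,\ell>0$. Suppose that*

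$$\ell\cosh^Ns<\theta^{\,1-s/s_0}\quad\text{for some }s\ge s_0.\tag{3.1}$$

*Then there is an integer $d$ with the following property. For every $N$-point method on a Hilbert space of dimension at least $d$, there are $A\in\mathcal C$, with zero $p$, and points $x,x'$ in the closed unit ball around $p$, such that*

$$\|T_Ax-p\|>\theta\qquad\text{or}\qquad\|T_Ax-T_Ax'\|>\ell\|x-x'\|+1/d.$$

*In particular, a method of type $(\theta,\ell)$ in infinite dimension satisfies $\ell\cosh^Ns\ge\theta^{1-s/s_0}$ for all $s\ge s_0$.*

*Proof.* Suppose that no such $d$ exists. Then for each $n$ there is a method $T^n$, in dimension at least $n$, such that

$$\|T^n_Ax-p_A\|\le\theta,\qquad\|T^n_Ax-T^n_Ax'\|\le\ell\|x-x'\|+1/n\tag{3.2}$$

for every $A\in\mathcal C$ and all $x,x'$ in the unit ball around its zero $p_A$.

By continuity, we may increase $s$ slightly and choose $\tau>0$ so that (3.1) still holds, with $s>s_0$, when $s_0$ is computed from $\mu+2\tau$ and $L-2\tau$. From now on $s_0$, $\lambda_\pm$ and $\Lambda$ refer to these constants, and $\mu+2\tau<1$. All points of $\Lambda\cup\{1\}$ are then admissible.

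Take $K$ from Lemma 2.1 and $\omega$ from Lemma 2.4. Fix an integer $M>N$ and $0<\epsilon<1/2$. The argument has five steps.

**Step 1. A problem with many scales.** Put $\Gamma=K^{2^N}$ and $\sigma_g=(\Gamma/\epsilon)^g$ for $g\ge1$. Let

$$E=\bigoplus_{g=1}^M\big(\mathbb R\oplus L^2(\omega;\mathbb C)\big)\oplus\mathbb R^N.$$

Write $u_g(y)\in\mathbb R$ and $v_g(y)\in L^2(\omega;\mathbb C)$ for the components at level $g$. Let $e_1,\dots,e_N$ be the standard basis of the last summand. Define $p$ and $x$, both with last component zero, by

$$u_g(p)=u_g(x)=\sigma_g,\qquad v_g(p)=0,\qquad v_g(x)\equiv(1-\epsilon)/\sqrt M.$$

Thus $\|x-p\|=1-\epsilon$.

For $1\le j\le M+1$, let $B_j$ be the affine mapping with

$$u_g(B_jy)=u_g(y)-\sigma_g,\qquad v_g(B_jy)(\lambda)=\lambda\,v_g(y)(\lambda)\qquad(g\ge j),$$

which leaves all other components unchanged. Normalize its potential to vanish at $p$. Each $B_j$ has margin $2\tau$. Also $B_1p=0$ and $\|B_gp-B_{g+1}p\|=\sigma_g$.

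Project the outputs of $T^n$ onto the ball of radius $\|p\|+\theta+1$ around $0$. This preserves (3.2) whenever $\|p_A\|\le\|p\|+1$, which is the only case we use. Let the first player follow the strategy of Lemma 2.3.

**Step 2. The replies.** We use *reserved shells*. Such a shell is given by a center and an open interval of radii, whose endpoints initially have ratio $\Gamma$. Whenever a new point is named in the shell, we cut the interval at its distance from the center and keep the part with the larger ratio. Every named point then lies permanently *inside* or *outside* the shell, and the ratio never falls below $K$.

At the start, reserve the disjoint shells around $p$ with radii $(\sigma_g,\Gamma\sigma_g)$, for $1\le g\le M$. A repeated point receives its earlier reply. Number the distinct points $y_1,\dots,y_m$, where $m\le N$.

When $y_k$ is named, let $d_k$ be the minimum of $1$ and its distances from the earlier points. Reserve the shell around $y_k$ with radii $(d_k/\Gamma,d_k)$. Put $\epsilon_k=\epsilon'd_k/\Gamma$, where $\epsilon'>0$ is a small constant fixed before the game.

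Let $j$ be the least level whose shell has $y_k$ inside it, or $M+1$ if there is none. We reply with

$$a_k=B_jy_k+\sum_i\epsilon_ie_i,\tag{3.3}$$

where the sum is over those $i\le k$ for which $y_k$ is inside the shell around $y_i$. The number $f_k$ is the potential of $B_j$ at $y_k$ plus the corresponding sum of the terms $\epsilon_i\langle e_i,y_k-y_i\rangle$.

These replies come from one strict mapping. After the game, use Lemma 2.1 to glue $B_g$ to $B_{g+1}$ across the final shell of level $g$, for each $g$. Then add the gradients of the functions

$$\epsilon_i\,\chi(\|y-y_i\|/r_i)\,\langle e_i,y-y_i\rangle,$$

where $r_i\ge d_i/\Gamma$ is the final inner radius of the shell around $y_i$. Their first and second derivatives are $O(\epsilon')$, with universal constants. For small $\epsilon'$, the resulting mapping $\hat A$ is strict, reproduces all the replies, and satisfies $\|\hat Ap\|\le\mu\epsilon/2$.

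By Lemma 2.3(i) and induction, $x,a_1,\dots,a_{k-1}$ and $y_k$ are orthogonal to $e_k,\dots,e_N$. On the other hand, $\langle a_k,e_k\rangle=\epsilon_k>0$. Hence $x,a_1,\dots,a_m$ are linearly independent.

**Step 3. The play determines a polynomial.** Put $y_{m+1}=z$, and write

$$y_k=q_{k0}x+\sum_{j<k}q_{kj}a_j\qquad(k\le m+1).$$

Define polynomials by

$$\Pi_k=q_{k0}+\sum_{j<k}q_{kj}\lambda_j\Pi_j,\qquad\Pi=\Pi_{m+1}.$$

Each $\Pi_k$ depends only on $\lambda_1,\dots,\lambda_{k-1}$ and is affine in each variable. By induction, every real-linear $W:E\to\mathbb C$ satisfies

$$Wa_k=\lambda_kWy_k\ \ (k\le m)\quad\Longrightarrow\quad Wz=\Pi(\lambda_1,\dots,\lambda_m)\,Wx.\tag{3.4}$$

Conversely, given $\lambda_1,\dots,\lambda_m$, linear independence allows us to set $Wx=1$ and $Wa_k=\lambda_k\Pi_k$. Then $Wy_k=\Pi_k$, so the hypothesis of (3.4) holds.

Take all $\lambda_k$ in $\{\lambda_-,\lambda_+,1\}$, and apply Lemma 2.3(ii) with a tolerance $\epsilon''$ much smaller than $\mu\epsilon$. Strong monotonicity gives

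$$\|p_A-Up\|\le\|AUp\|/\mu\le\epsilon/2+\epsilon''/\mu.$$

So $X_\pm$ lie in the unit ball around $p_A$. Compare (3.2) with (2.1) and (2.2), letting first $n\to\infty$ and then $\epsilon''\to0$. We obtain

$$\|z-p\|\le\theta+\epsilon,\qquad|\Pi|\le\ell\ \text{ on }\{\lambda_-,\lambda_+,1\}^m.\tag{3.5}$$

**Step 4. Choice of a level.** The intervals $(\epsilon\sigma_g,\Gamma\sigma_g]$ are disjoint. At least $M-N$ of them contain none of the distances $\|y_k-p\|$, $k\le m$. By (3.5), one of these levels $g$ satisfies

$$\|v_g(z)\|\le(\theta+\epsilon)/\sqrt{M-N}.$$

Call $k$ *near* if $\|y_k-p\|\le\epsilon\sigma_g$, and *far* otherwise. By (3.3),

$$u_g(a_k)=u_g(y_k)-\sigma_g,\qquad v_g(a_k)(\lambda)=\lambda\,v_g(y_k)(\lambda)\qquad\text{for near }k.$$

For far $k$, the level-$g$ components of $a_k$ equal those of $y_k$.

Let $\Pi^*$ be obtained from $\Pi$ by setting the far variables equal to $1$, and put $\pi(\lambda)=\Pi^*(\lambda,\dots,\lambda)$. For an atom $\lambda$ of $\omega$, apply (3.4) to $Wy=v_g(y)(\lambda)$. This gives $v_g(z)(\lambda)=\pi(\lambda)(1-\epsilon)/\sqrt M$. Hence

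$$\|\pi\|_{L^2(\omega)}\le\frac{\theta+\epsilon}{1-\epsilon}\sqrt{\frac M{M-N}}.\tag{3.6}$$

Next take $W=u_g/\sigma_g$. Then $Wx=1$ and $|Wz-1|\le\epsilon(\theta+\epsilon)$. For near $k$ we have $|Wy_k-1|\le\epsilon$ and $Wa_k=Wy_k-1$. So $Wa_k=\lambda_kWy_k$ with $|\lambda_k|\le2\epsilon$. For far $k$ the same relation holds with $\lambda_k=1$.

By (3.4), $\Pi^*$ takes the value $Wz$ at a point whose coordinates have modulus at most $2\epsilon$. By (3.5), the coefficients of $\Pi^*$ are bounded in terms of $N$, $\ell$ and $\Lambda$. Therefore

$$|\pi(0)-1|\le C_0\epsilon,\tag{3.7}$$

with $C_0$ independent of $\epsilon$ and $M$.

**Step 5. Conclusion.** Apply Lemma 2.4 to $\Pi^*$. By (3.5)–(3.7),

$$1-C_0\epsilon\le\left(\frac{\theta+\epsilon}{1-\epsilon}\sqrt{\frac M{M-N}}\right)^{1-s_0/s}(\ell\cosh^Ns)^{s_0/s}.$$

Letting $\epsilon\to0$ and $M\to\infty$ gives $\ell\cosh^Ns\ge\theta^{1-s/s_0}$. This contradicts (3.1). □

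We now give matching methods. They use only values of $A$, need no additional smoothness, and work in every dimension.

The first applies to (1.1), with $J=J_\gamma$. We rescale so that $L=1$. In the scheme below, the value $\delta=0$ would give (1.2), and $\delta=1$ would give the forward-reflected-backward method of Malitsky and Tam [11]. Geometrically discounted predictions such as $h_k$ appear in [17].

**Theorem 3.2.** *Let $A:H\to H$ be $\mu$-strongly monotone and $1$-Lipschitz, with $0<\mu\le1/4$. Let $0<\gamma\le1/6$ and $\delta=3\gamma$. Let $J:H\to H$ be firmly nonexpansive, and suppose that $p=J(p-\gamma Ap)$. Starting from $x_0=x$ and $h_0=Ax$, define*

$$\begin{cases}h_{k+1}=(1-\delta)h_k+\delta Ax_k,\\ x_{k+1}=J\big(x_k-\gamma Ax_k-\gamma(h_{k+1}-h_k)\big).\end{cases}\tag{$\star$}$$

*Then $x_N$ is computed with $N$ evaluations of $A$, and*

$$\|x_N-p\|^2\le(1+\gamma)\Big(1+\frac{2\gamma\mu}{1+\gamma}\Big)^{-N}\|x-p\|^2.\tag{3.8}$$

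*Moreover, with $\sigma=\gamma^2/(1-\delta)-2\gamma\mu$, the mapping $x\mapsto x_N$ has a Lipschitz constant $\ell$ satisfying*

$$\ell^2\le(1+\delta)^2\,(1+\sigma+\delta|\sigma|)^N.\tag{3.9}$$

*Proof.* Let $n_{k+1}$ be the argument of $J$ in $(\star)$ minus $x_{k+1}$.

**Step 1. Accuracy.** Put

$$R_k=\gamma(Ax_k-h_k),\qquad v_k=x_k-R_k,\qquad g=n_{k+1}+\gamma Ax_{k+1}.$$

Then $v_{k+1}=v_k-g$. Firm nonexpansiveness and strong monotonicity give $\langle g,x_{k+1}-p\rangle\ge\gamma\mu\|x_{k+1}-p\|^2$. Hence

$$\|v_k-p\|^2\ge\|v_{k+1}-p\|^2+2\gamma\mu\|x_{k+1}-p\|^2+\|g-R_{k+1}\|^2-\|R_{k+1}\|^2.\tag{3.10}$$

We also have

$$R_{k+1}=(1-\delta)R_k+\gamma(Ax_{k+1}-Ax_k),\qquad x_k-x_{k+1}=(g-R_{k+1})+R_k.$$

It follows that $\|R_{k+1}\|\le(1-2\gamma)\|R_k\|+\gamma\|g-R_{k+1}\|$. Since $\gamma(1-2\gamma)^2+\gamma^2\le\gamma/(1+2\gamma)$, the Cauchy–Schwarz inequality yields

$$(2+1/\gamma)\|R_{k+1}\|^2\le\|R_k\|^2/\gamma+\|g-R_{k+1}\|^2.$$

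Combining this with (3.10), we see that $\Phi_k=\|v_k-p\|^2+\|R_k\|^2/\gamma$ satisfies

$$\Phi_k\ge\Phi_{k+1}+2\gamma\mu\|x_{k+1}-p\|^2+\|R_{k+1}\|^2.$$

Young's inequality gives $\Phi_k\le(1+\gamma)\|x_k-p\|^2+(1+2/\gamma)\|R_k\|^2$. As $\mu\le1/4$, we conclude that

$$\Phi_k\ge\Big(1+\frac{2\gamma\mu}{1+\gamma}\Big)\Phi_{k+1}.$$

Now (3.8) follows from $\Phi_0=\|x-p\|^2$ and $\|x_N-p\|^2\le(1+\gamma)\Phi_N$.

**Step 2. The Lipschitz constant.** In this step $x_k,h_k,n_k$ denote the differences of these quantities between two runs, and $a_k$ denotes the difference of the values of $A$. Thus

$$\langle a_k,x_k\rangle\ge\mu\|x_k\|^2,\qquad\|a_k\|\le\|x_k\|,\qquad\langle n_{k+1},x_{k+1}\rangle\ge0.$$

Put $w_k=x_k+\gamma h_k$. Then $w_{k+1}+n_{k+1}=w_k-\gamma a_k$, and so

$$\begin{aligned}\|w_{k+1}\|^2-\gamma^2\|h_{k+1}\|^2&\le\|w_k-\gamma a_k\|^2\\&\le\|w_k\|^2-2\gamma\mu\|x_k\|^2-2\gamma^2\langle a_k,h_k\rangle+\gamma^2\|a_k\|^2.\end{aligned}$$

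Define $q$ by $q+1=1/(\delta(1-\delta))$. Then $1/\delta\le q\le2/\delta-1$, and

$$(q+1)\|h_{k+1}\|^2=\frac{1-\delta}\delta\|h_k\|^2+2\langle a_k,h_k\rangle+\frac\delta{1-\delta}\|a_k\|^2.$$

Multiply this identity by $\gamma^2$ and add it to the preceding inequality. For $\Psi_k=\|w_k\|^2+q\gamma^2\|h_k\|^2$ we obtain

$$\Psi_{k+1}\le\Psi_k+\sigma\|x_k\|^2-\gamma^2\|h_k\|^2.$$

Young's inequality gives

$$\|x_k\|^2\le(1+\delta)\Psi_k,\qquad\Psi_k\le(1+\delta)\|x_k\|^2+\gamma\|h_k\|^2.$$

Use the first estimate if $\sigma\ge0$. If $\sigma<0$, use the second, together with $|\sigma|\le2\gamma\mu\le\gamma$. In both cases

$$\Psi_{k+1}\le(1+\sigma+\delta|\sigma|)\Psi_k.$$

Finally, $\Psi_0\le((1+\gamma)^2+q\gamma^2)\|x_0\|^2\le(1+\delta)\|x_0\|^2$. This proves (3.9). □

For gradients it is enough to apply Nesterov's extrapolation [13] only once in every $m$ steps. The convergence argument is the standard one [4].

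**Theorem 3.3.** *Let $f$ be convex, with $L$-Lipschitz gradient and a minimizer $p$. Put $D=I-\nabla f/L$, and let $m,K\ge1$ be integers. Starting from $y_0=x$ and $y_1=D^mx$, define*

$$y_{k+1}=D^m\Big(y_k+\frac{k-1}{k+2}(y_k-y_{k-1})\Big).$$

*Then $y_K$ uses $mK$ gradients, the mapping $x\mapsto y_K$ is $3^{K-1}$-Lipschitz, and*

$$f(y_K)-f(p)\le\frac{2L\|x-p\|^2}{m(K+1)^2}.$$

*Proof.* The Lipschitz bound follows by induction, since $D$ is nonexpansive.

For all $u,w$ we have $\frac2L(f(Dw)-f(u))\le\|w-u\|^2-\|Dw-u\|^2$, by [4, Lemma 2.3]. In particular $f(Dw)\le f(w)$. Summing over $m$ steps gives

$$\frac{2m}L\big(f(D^mw)-f(u)\big)\le\|w-u\|^2-\|D^mw-u\|^2.$$

Put $\tau_k=2/(k+2)$, $v_0=x$ and $v_{k+1}=y_k+(y_{k+1}-y_k)/\tau_k$. Then $y_{k+1}=D^mw$ with $w=(1-\tau_k)y_k+\tau_kv_k$. Take $u=(1-\tau_k)y_k+\tau_kp$ and write $\Delta_k=f(y_k)-f(p)$. By convexity,

$$\frac{2m}{L\tau_k^2}\big(\Delta_{k+1}-(1-\tau_k)\Delta_k\big)\le\|v_k-p\|^2-\|v_{k+1}-p\|^2.$$

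Since $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$, summation gives the result. □

In the following corollaries, $H$ is infinite-dimensional. Taking $s=s_0$ in Theorem 3.1 settles question (I).

**Corollary 3.4.** *Every $N$-point method of type $(\theta,\ell)$, with any finite $\theta$, has $\ell\ge\rho^N$. In particular, suppose that $T_A$ is $\ell$-Lipschitz and fixes the zero of $A$ for every $A\in\mathcal C$. Then*

$$\ell\ge\Big(1-\frac{\mu^2}{L^2}\Big)^{N/2}\ \text{ for }\mathcal M,\qquad\ell\ge\Big(\frac{L-\mu}{L+\mu}\Big)^N\ \text{ for }\mathcal G.$$

*Both values are attained by $N$ steps of (1.2).*

Let $N_{\mathcal C}(\alpha,\beta)$ be the least $N$ for which there is an $N$-point method of type $(e^{-\alpha},e^\beta)$. The next result settles question (II).

**Corollary 3.5.** (i) *For $\kappa\ge4$, $\alpha\ge1$ and $\beta\ge0$, up to universal factors,*

$$N_{\mathcal M}(\alpha,\beta)\asymp\kappa\alpha+\frac{\kappa^2\alpha^2}{\alpha+\beta},\qquad N_{\mathcal G}(\alpha,\beta)\asymp\sqrt\kappa\,\alpha+\frac{\kappa\alpha^2}{\alpha+\beta}.$$

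(ii) *For fixed $\alpha>0$ and $\beta\in\mathbb R$,*

$$\lim_{\kappa\to\infty}\frac{N_{\mathcal M}(\alpha,\beta)}{\kappa^2}=\begin{cases}\dfrac{\alpha^2}{2(\alpha+\beta)},&\beta\ge-\alpha/2,\\[2mm]-2\beta,&\beta\le-\alpha/2.\end{cases}$$

*Proof.* Theorem 3.1 gives

$$\beta+N\log\cosh s\ge\alpha(s/s_0-1)\qquad(s\ge s_0).$$

Letting $s\to\infty$, we get $N\ge\alpha/s_0$. Next use $\log\cosh s\le s^2/2$. If $\beta\ge-\alpha/2$, the choice $s=2s_0(\alpha+\beta)/\alpha$ gives

$$N\ge\frac{\alpha^2}{2(\alpha+\beta)s_0^2}.\tag{3.11}$$

The choice $s=s_0$ gives $N\ge-2\beta/s_0^2$. All the lower bounds follow from the formulas for $s_0$.

For the upper bound in (ii), use $(\star)$ with $J=I$, $\gamma=t/\kappa$ and $N=\lceil\nu\kappa^2\rceil$, where $t,\nu>0$ are fixed. As $\kappa\to\infty$, the logarithms of the accuracy and the Lipschitz bound in Theorem 3.2 tend to $-\nu t$ and $\nu(t^2/2-t)$. If $\beta\ge-\alpha/2$, take any $\alpha'>\alpha$ and put $t=2(\alpha+\beta)/\alpha'$ and $\nu=\alpha'/t$. If $\beta\le-\alpha/2$, take $t=1$ and any $\nu>-2\beta$. In both cases the two limits are strictly below $-\alpha$ and $\beta$. Now let $\alpha'\downarrow\alpha$ or $\nu\downarrow-2\beta$.

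For the upper bounds in (i), the projection method suffices if $\beta<3\alpha$. Suppose that $\beta\ge3\alpha$.

For $\mathcal M$, use $(\star)$ with

$$\gamma=\min\{1/6,\ \beta/(12\alpha\kappa)\},\qquad N=\lceil3\alpha\kappa/\gamma\rceil.$$

Then (3.8) gives $\log\theta^2\le\gamma-N\gamma/\kappa\le-2\alpha$, and (3.9) gives $\log\ell^2\le6\gamma+3N\gamma^2\le1+\beta\le2\beta$.

For $\mathcal G$, use Theorem 3.3 with

$$K=\lfloor\min\{\sqrt\kappa,\ \beta/(3\alpha)\}\rfloor,\qquad m=\lceil30\kappa/K^2\rceil.$$

By strong convexity, $\|y_K-p\|\le\|x-p\|/e$. Repeat this block $\lceil\alpha\rceil$ times. The Lipschitz constant is at most $3^{2\alpha K}\le e^\beta$, and the number of gradients is at most $62\alpha\kappa/K$. □

We can also drop strong monotonicity.

**Corollary 3.6.** *Let $N\ge1$, $\ell\ge1$ and $\epsilon>0$.*

(i) *If $N(1+\log\ell)<1/(150\epsilon)$, there is $\delta>0$ such that no $N$-point method satisfies*

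$$f(T_{\nabla f}x)-f(p)\le\epsilon L,\qquad\|T_{\nabla f}x-T_{\nabla f}x'\|\le\ell\|x-x'\|+\delta$$

*for all smooth convex $f$ with $L$-Lipschitz gradient and minimizer $p$, and all $x,x'$ in the unit ball around $p$.*

(ii) *If $N(1+\log\ell)<1/(30\epsilon^2)$, the same holds for smooth monotone $L$-Lipschitz mappings $A$ with a zero $p$, the accuracy requirement being $\|AT_Ax\|\le\epsilon L$.*

*Proof.* For (i), restrict the method to $\mathcal G$ with $\kappa=1/(2e^2\epsilon)>4$. For (ii), restrict it to $\mathcal M$ with $\kappa=1/(e\epsilon)>2$. In both cases the accuracy requirement implies $\|T_Ax-p\|\le1/e$.

Since $\operatorname{artanh}u\le1.1u$ for $0\le u\le1/2$, we have $2s_0^2<150\epsilon$ in the first case and $2s_0^2<30\epsilon^2$ in the second. Hence $2N(1+\log\ell)s_0^2<1$. So (3.1) holds with $\theta=1/e$ and $s=2(1+\log\ell)s_0$, and we may take $\delta=1/d$. □

In particular, the rate $\epsilon=C/N^2$ in (i) forces $\ell\ge\exp(N/(150C)-1)$ for any $\ell\ge1$ that is a Lipschitz bound of the method.

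**Remark 3.1.** A condition on the dimension is necessary in Theorem 3.1. Let $H=\mathbb R^d$, $\kappa\ge4$ and $0<\epsilon<1/2$. By Theorem 3.2, $O(\kappa\log(1/\epsilon))$ evaluations map the ball of radius $2$ around $p$ into the ball of radius $\epsilon$.

Apply this mapping only at the vertices of the standard triangulation of a cubic grid with side $d^{-1/2}$, and interpolate affinely. Every simplex has diameter $1$ and contains an edge in each coordinate direction. The resulting method has type $(\epsilon,2d\epsilon)$ and uses $O(d\kappa\log(1/\epsilon))$ evaluations. For fixed $d$ and large $\kappa$, this is far below (3.11).

**Remark 3.2.** Our results relate to earlier work as follows.

(i) Lessard and Seiler [10] showed that gradient descent has the best rate among linear time-invariant algorithms for sector-bounded gradients. Sanz-Serna and Zygalakis [16] showed that Euler's rule is the best explicit Runge–Kutta method with positive weights for their criterion of convex contractivity. Corollary 3.4 makes no assumption on the form of the method.

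(ii) For the class of all contractions, Picard iteration already has the optimal error, even against methods using derivatives [8]. On $\mathcal M$ and $\mathcal G$ the error of (1.2) can be greatly improved, but its Lipschitz constant cannot be improved at all.

(iii) Theorem 1.1 concerns one method, on the real line. Corollary 3.6(i) covers all deterministic methods, in infinite dimension. It also shows that a dependence on $\delta$ in [21] is unavoidable. Indeed, if starting points within $\delta$ give outputs within $\ell\delta$, then subdividing a segment gives $\|Tx-Tx'\|\le\ell\|x-x'\|+\ell\delta$. For fixed $\ell$ and $\epsilon$ and sufficiently small $\delta$, order $1/\epsilon$ evaluations are therefore necessary, as conjectured in [1].

(iv) Fast methods for monotone equations reach a residual of order $1/N$ [18]. Corollary 3.6(ii) shows that in infinite dimension no deterministic replacement of (1.4) can do so with a Lipschitz constant that is subexponential in $N$.

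(v) We do not treat randomized methods, and we assume no bounds on the higher derivatives of $A$. Our proof gives no explicit value for $d$, and hence none for the size of the perturbations that reveal the instability. We have not determined the exact asymptotic constant in $N_{\mathcal G}$.
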